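# Minibatch Noise Hollows Out Stochastic Particle-Optimization Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic particle-optimization sampling (SPOS) moves a cloud of interacting particles using a minibatch that all of them share. Its variance-reduced versions were introduced to speed up convergence. We ask what the minibatch variance does to the *shape* of the cloud, and find that variance reduction changes the distribution being sampled. We study the large-data limit for smooth models with standardized Fisher information, weak injected noise, and a kernel wider than the posterior. The shape converges to an explicit diffusion. At its equilibrium with many particles, plain SPOS produces a density proportional to $\exp(-\kappa|z|^4+a|z|^2)$ instead of the Gaussian limit of the posterior. This density has exactly the right covariance, but above an explicit threshold for $\kappa$ it has a local minimum at its centre. Without injected noise, and in dimension at least two, the particles gather near a sphere. SAGA-POS and SVRG-POS remove the distortion completely. SVRG-POS$^+$ only reduces it, however many particles are used.

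## 1 Introduction

Bayesian inference on large datasets relies on samplers that read a few data points per iteration. Two standard examples are stochastic gradient Langevin dynamics (SGLD) [1] and Stein variational gradient descent (SVGD) [2]. SPOS [3] combines them by adding a Langevin step to the SVGD interaction. Zhang, Zhao and Chen [4] equipped SPOS with the SAGA and SVRG gradient estimators [5, 6], obtaining SAGA-POS, SVRG-POS and SVRG-POS$^+$.

For a single Langevin chain, the effect of gradient noise and of its reduction is well understood [7, 8, 9]. Less is known for interacting particles. The analyses in [3, 4] give upper bounds when the Langevin term dominates the interaction. Priser, Bianchi and Salim [10] prove long-time consistency with decreasing steps. Banerjee and Kim [11] obtain uniform-in-time rates for any interaction strength, in continuous time and with exact gradients. Gorham, Raj and Mackey [12] treat SVGD with an independent minibatch for each gradient evaluation. To our knowledge, the literature does not identify the law that SPOS produces with a constant step and a shared minibatch.

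In this paper we identify that law in a large-data regime. One might expect an error common to all particles to shake the cloud without changing its shape. However, the kernel transmits the error more strongly to central particles than to peripheral ones. The resulting deformations cancel to first order. To second order they accumulate into a drift towards a sphere, on which all particles respond alike. We compute this drift for each of the four algorithms (Theorem 1), the equilibrium it creates (Theorem 2), and its effect in the absence of injected noise (Theorem 3).

The phenomenon differs from the known variance collapse of SVGD in high dimensions [13, 14]. It occurs in fixed dimension, leaves the covariance correct, persists with many particles, and disappears with exact gradients.

Several earlier ideas enter the argument. Moment matching by SVGD and its covariance dynamics for bilinear kernels are studied in [15, 16]. The motion of the centre of the cloud is the Ornstein–Uhlenbeck limit of stochastic gradient descent [17]. Slow noise-induced drift along a manifold appears in [18, 19], and our proof uses the perturbed test function method [20]. The closest physical analogue we know is due to Gong, Zheng, Toenjes and Pikovsky [21], who traced clusters of repulsive oscillators under common noise to discretization error.

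## 2 Preliminaries

### 2.1 Stochastic gradients

Let the posterior on $\mathbb R^d$ be proportional to $e^{-U}$, and write $F=\nabla U=\sum_{j=1}^NF_j$. Here $F_j$ accounts for the $j$th data point and a fraction $1/N$ of the prior. For a list $I$ of indices, put $F_I=|I|^{-1}\sum_{j\in I}F_j$. At iteration $k$, a minibatch $I_k$ of size $B$ is drawn uniformly with replacement.

### 2.2 Stochastic particle-optimization sampling

Let $K(\theta)=\exp(-|\theta|^2/2\eta^2)$. Given estimates $G_k^i$ of $F(\theta_k^i)$, SPOS updates $M$ particles by
$$
\theta_{k+1}^i=\theta_k^i-\frac hM\sum_{l=1}^M\Big[K(\theta_k^i-\theta_k^l)G_k^l+\nabla K(\theta_k^i-\theta_k^l)\Big]-\frac h\beta G_k^i+\sqrt{\frac{2h}\beta}\,\xi_k^i, \tag{1}
$$
where the $\xi_k^i$ are independent standard Gaussian vectors. Plain SPOS takes $G_k^i=NF_{I_k}(\theta_k^i)$. The case $\beta=\infty$ is SVGD.

The $\nabla K$ term is printed with the opposite sign in [4]. We use the repulsive sign of [2, 11], for which the posterior is stationary under the mean-field dynamics.

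## 3 Variance Reduction in SPOS

The three algorithms of [4] keep (1) and change the estimate.

**SAGA-POS** uses
$$
G_k^i=\sum_{j=1}^NF_j(\tilde\theta^i_j)+\frac NB\sum_{j\in I_k}\big[F_j(\theta_k^i)-F_j(\tilde\theta^i_j)\big].
$$
The anchor $\tilde\theta_j^i$ is the position of particle $i$ when index $j$ was last drawn, and is initially $\theta_0^i$.

**SVRG-POS** uses the same formula with one anchor $\tilde\theta^i$ for all $j$. The anchor is reset to the current position every $\tau$ iterations (Option II of [4]).

**SVRG-POS$^+$** avoids full gradients. At each reset it draws a batch $J$ of size $b$, uniformly with replacement, and it uses
$$
G_k^i=N\big[F_J(\tilde\theta^i)+F_{I_k}(\theta_k^i)-F_{I_k}(\tilde\theta^i)\big].
$$

## 4 Convergence Analysis

We consider a sequence of datasets with $N\to\infty$. The constants $c,L,\sigma,\gamma>0$ and $\lambda\ge0$ are fixed.

**Assumption 1.** For every large $N$ there is a point $\theta^*$ with $F(\theta^*)=0$ such that:

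- each $F_j$ and its first two derivatives are bounded by $\log^LN$ on the unit ball around $\theta^*$;
- the matrices $H_N=\frac1N\sum_j\nabla F_j(\theta^*)$ and $\Sigma_N=\frac1N\sum_jF_j(\theta^*)F_j(\theta^*)^\top$ satisfy $\|H_N-I\|+\|\Sigma_N-\sigma^2I\|\le N^{-c}$.

**Assumption 2.** The numbers $d$, $B$ and $M\ge d+2$ are fixed. So are $b$ and $\tau$ for SVRG-POS$^+$, while the epoch length of SVRG-POS is arbitrary. Moreover,
$$
h=\frac\gamma{N^2},\qquad \varepsilon:=\frac1{N\eta^2}\in[N^{-L},N^{-c}],\qquad \beta^{-1}=\lambda\varepsilon^2 .
$$
The particles start at $\theta_0^i=\theta^*+x_0^i/\sqrt N$, where $x_0$ is a fixed configuration with nonsingular empirical covariance.

**Remark 1.** *i)* Assumption 1 is local and requires no global convexity. For a regular well-specified model, a linear change of parameter makes the Fisher information the identity, and the information identity then gives $\sigma=1$. In the coordinate $x=\sqrt N(\theta-\theta^*)$, the posterior of such a model tends to $\mathcal N(0,I)$. *ii)* The bandwidth may be constant. It may also shrink, as long as it exceeds the posterior width by some power of $N$. *iii)* The order $h\asymp N^{-2}$ is the one at which minibatch noise displaces the cloud by an amount comparable to the posterior width.

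Write $\langle\cdot\rangle$ for the average over particles, and define
$$
x^i=\sqrt N(\theta^i-\theta^*),\quad m=\langle x\rangle,\quad y^i=x^i-m,\quad C=\langle yy^\top\rangle,\quad T=\langle y^{\otimes3}\rangle .
$$
Thus $T[v,v]=\langle (y\cdot v)^2y\rangle$ for $v\in\mathbb R^d$. The whitened cloud $C^{-1/2}y$ lies on the compact connected manifold
$$
\mathcal M=\{z\in(\mathbb R^d)^M:\ \langle z\rangle=0,\ \langle zz^\top\rangle=I\},
$$
which carries the metric induced by $\mathbb R^{Md}$. The *shape* of the cloud is the class of $C^{-1/2}y$ modulo a common orthogonal transformation of the particles.

The gradient estimator affects the limiting shape through a single constant:

| Algorithm | SPOS | SVRG-POS$^+$ | SAGA-POS, SVRG-POS |
|---|---|---|---|
| $\nu$ | $\gamma\sigma^2/(2B)$ | $\gamma\sigma^2/(2b)$ | $0$ |

Put $\tau_0=\tau$ for SVRG-POS$^+$ and $\tau_0=1$ otherwise. One unit of limiting time will consist of $n=N\eta^4/h$ iterations. On $\mathcal M$, define the energy
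$$
\mathcal E(z)=\frac1{12}|T(z)|^2+\frac\nu8\big\langle(|z|^2-d)^2\big\rangle .
$$
Let $Z_t$ be the diffusion on $\mathcal M$ started at $C_0^{-1/2}y_0$, with generator
$$
\lambda\Delta_{\mathcal M}-\nabla_{\mathcal M}(M\mathcal E)\cdot\nabla_{\mathcal M}. \tag{2}
$$

**Theorem 1.** *Under Assumptions 1 and 2, for each of the four algorithms, the shape at iteration $\lfloor nt\rfloor$ converges in law to the shape of $Z_t$, as a process on bounded time intervals. For each $t>0$,*
$$
C_{\lfloor nt\rfloor}\to I\ \text{ in probability},\qquad m_{\lfloor nt\rfloor}\to\mathcal N(0,\tau_0\nu I)\ \text{ in law}.
$$

For $\kappa\ge0$, let $\rho_\kappa$ be the probability density
$$
\rho_\kappa(z)\propto\exp\big(-\kappa|z|^4+a_\kappa|z|^2\big),
$$
where $a_\kappa$ is the unique number that makes its covariance $I$. In particular, $\rho_0=\mathcal N(0,I)$. Let $\mu_k$ be the empirical measure of the centred particles $y_k^i$, and let $\mathcal W_2$ be the 2-Wasserstein distance.

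**Theorem 2.** *Under Assumptions 1 and 2, let $\lambda>0$ and $\kappa=\nu/(8\lambda)$. For every $\delta>0$ and every choice of initial configurations,*
$$
\lim_{M\to\infty}\ \limsup_{t\to\infty}\ \limsup_{N\to\infty}\ \mathbb P\big(\mathcal W_2(\mu_{\lfloor nt\rfloor},\rho_\kappa)>\delta\big)=0 .
$$
*The density $\rho_\kappa$ has a strict local minimum at the origin if and only if*
$$
\kappa>\kappa_d:=\left(\frac{\Gamma((d+2)/4)}{d\,\Gamma(d/4)}\right)^2 .
$$
*As $\kappa\to\infty$, it converges to the uniform law on the sphere of radius $\sqrt d$.*

When $\lambda=0$, the algorithm is SVGD and $Z_t$ is a deterministic gradient flow.

**Theorem 3.** *Let $\lambda=0$.*

*i) Let $\nu>0$, $d\ge2$ and $E_0>0$. For almost every $Z_0\in\mathcal M$ with $\mathcal E(Z_0)\le E_0$, the flow converges to a configuration $z$ with*
$$
\max_{i}\big||z^i|^2-d\big|=O(M^{-1/3}),\qquad |T(z)|=O(M^{-1/2}).
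$$
*The constants depend only on $d$, $\nu$ and $E_0$.*

*ii) Let $\nu=0$, and let the $x_0^i$ be independent $\mathcal N(0,I)$ vectors. Then the $\mathcal W_2$ distance between the empirical measure of $Z_t$ and $\mathcal N(0,I)$ tends to zero in probability as $M\to\infty$, uniformly over $t\ge0$.*

For a Gaussian initialization, $Z_0$ is uniform on $\mathcal M$ and $\mathcal E(Z_0)\to\nu d/4$, so part i) also applies to it. Minibatch SVGD therefore turns an exact sample of the limiting posterior into a thin shell. With SAGA or SVRG, the sample stays Gaussian.

**Remark 2.** *i)* In terms of the parameters of (1), plain SPOS has
$$
\kappa=\frac{\beta h\sigma^2}{16B\eta^4}.
$$
The threshold satisfies $\kappa_2=1/(4\pi)$, and $\kappa_d\sim1/(4d)$ as $d\to\infty$.

*ii)* Decreasing $\gamma$ and $\lambda$ in proportion makes the fluctuation of the centre arbitrarily small and leaves $\kappa$ unchanged. A hollow cloud can thus pass any check based on its mean and covariance.

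*iii)* The distortion needs both the interaction and the minibatch noise. For $\lambda>0$, deleting the interaction leaves SGLD chains with step $\lambda/n$ in the coordinate $x$. Their gradient noise, accumulated over $n$ steps, has variance of order $N/n=\gamma\varepsilon^2$, which tends to zero.

*iv)* The bound for SVRG-POS$^+$ in [4] has a subsampling term that decays as a power of $M$. It is derived for small $\beta$, under an extra assumption stated in that paper's appendix. In the present regime, the subsampling error does not decay with $M$.

## 5 Examples

We check Assumption 1 for the two models used in the experiments of [4].

### 5.1 Log-normal observations

Suppose that $\log X_j\sim\mathcal N(\theta,I)$ and that the prior is standard Gaussian. Then $F_j(\theta)=(1+1/N)\theta-\log X_j$. Hence $H_N=(1+1/N)I$, and $\Sigma_N$ is the sample covariance of the $\log X_j$. By Gaussian concentration, Assumption 1 holds almost surely with $\sigma=1$ and $c=1/3$. No change of parameter is needed.

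### 5.2 Bayesian logistic regression

Consider a well-specified model with a Gaussian prior and i.i.d. bounded covariates whose second-moment matrix is nonsingular. Use coordinates in which the Fisher information at the true parameter is $I$. The $F_j$ and their derivatives are locally bounded, and the mode is almost surely within $O(N^{-1/2}\log N)$ of the truth. Hoeffding's inequality gives Assumption 1, again with $\sigma=1$ and $c=1/3$.

In both examples, the limiting cloud of plain SPOS is hollow exactly when $\beta h>16\kappa_dB\eta^4$.

## 6 Conclusion

In the regime studied here, a shared minibatch adds a quartic potential to the law sampled by SPOS, and full variance reduction removes it. The results concern wide kernels and standardized coordinates, with limits taken in the stated order. They do not cover bandwidths comparable to the posterior width, such as those given by the median heuristic. We have not measured the effect numerically.

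## Appendix A. Notation for the proofs

Put $s=Nh=\gamma/N$ and $\varrho=N^{-\min(c,1/2)}$. Then $n=1/(s\varepsilon^2)$, and both $\varepsilon$ and $\sqrt s$ are $O(\varrho)$. For a sequence $v$, write $\Delta v=v_{k+1}-v_k$. An omitted time index is $k$.

Fix a horizon $t_*$ and consider $k\le nt_*$, which is polynomial in $N$. We replace each $\xi_k^i$ by $\xi_k^i\mathbf 1\{|\xi_k^i|\le\log N\}$. This changes the trajectory with probability $o(1)$. The new vectors have mean zero and covariance $I+o(\varrho)$.

**Stopping.** Divide the iterations into blocks of length $\tau_0$, and let $k^\circ$ be the start of the block containing $k$. Choose $\alpha\in(0,1)$ such that $C_0$ has spectrum in $[\alpha,1/\alpha]$. Stop at the first block start at which $|m|>\log^{L+2}N$, or at which the spectrum of $C$ is not contained in $[\alpha/2,2/\alpha]$.

All estimates refer to iterations before stopping. The symbol $\tilde O(v)$ denotes a quantity bounded by $v$ times a fixed power of $\log N$. Each step moves an $x^i$ by $\tilde O(\sqrt s)$, so the bounds imposed at block starts persist within blocks up to $o(1)$.

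**Centred terms.** Let $\mathcal F_k$ be generated by all draws made before iteration $k$. The symbol $\mathfrak c$ denotes an $\mathcal F_{k+1}$-measurable term of size $\tilde O(1)$ with mean zero given $\mathcal F_{k^\circ}$. It may change between occurrences, and it is set to zero after stopping.

Apply Azuma's inequality to block sums. With probability $1-o(1)$,
$$
\sum_k\alpha_k\mathfrak c_k=\tilde O\Big(\big(\textstyle\sum_k\alpha_k^2\big)^{1/2}\Big) \tag{3}
$$
simultaneously for any polynomial number of deterministic weight sequences $(\alpha_k)$.

Suppose that an adapted sequence $\chi=\tilde O(1)$ has increments $\tilde O(v)$. Replacing it by $\chi_{k^\circ}$ shows that
$$
\chi_k\mathfrak c\ \text{ and }\ \chi_{k+1}\mathfrak c\ \text{ have the form }\ \mathfrak c+\tilde O(v). \tag{4}
$$

**Slow and negligible sequences.** An adapted sequence $\chi=\tilde O(1)$ is *slow* if
$$
\Delta\chi=\varepsilon\sqrt s\,\mathfrak c+\tilde O(\varepsilon s).
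$$
By (4) and Taylor's formula, products of slow sequences are slow. So are their images under functions with bounded $C^2$ norm.

A sequence $r$ is *negligible* if $\max_{p\le nt_*}|\sum_{k<p}\chi_kr_k|\to0$ in probability for every slow $\chi$. We write $R$ for any term of the form
$$
R=\varepsilon^2\sqrt s\,\mathfrak c+\tilde O(\varrho s\varepsilon^2).
$$
By (4), multiplication by a slow sequence preserves this form. By (3), the partial sums of such terms are $\tilde O(\varepsilon+\varrho)$. Hence $R$ is negligible.

Finally, $\mathrm{aff}^i$ denotes an expression $Qy^i+v$ in which $Q$ and $v$ are bounded and the same for all particles.

## Appendix B. Standard results used

**(B1)** On a compact manifold, the martingale problem is well posed for a smooth elliptic diffusion operator [22, Ch. 1], and also for a smooth vector field. On a compact connected Riemannian manifold, the diffusion generated by $\lambda\Delta-\nabla V\cdot\nabla$, with $\lambda>0$ and $V$ smooth, converges in law to the measure proportional to $e^{-V/\lambda}d\mathrm{vol}$.

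**(B2)** Every gradient trajectory of an analytic function on a compact analytic Riemannian manifold converges to a critical point [23].

**(B3)** For a smooth diffeomorphism, the points whose orbits converge to a fixed point with an eigenvalue of modulus greater than one form a null set [24]. Apply this to the time-one map of a gradient flow. For almost every starting point, the Hessian at the limit in (B2) is then positive semidefinite.

## Appendix C. Proofs of the theorems in Section 4

### C.1 One step of the algorithm

Let $g^i=G^i/\sqrt N$. Define $\zeta=\sqrt NF_{I_k}(\theta^*)$ for SPOS, $\zeta=\sqrt NF_J(\theta^*)$ for SVRG-POS$^+$, and $\zeta=0$ for the other two algorithms. In each case $\zeta$ is constant on blocks.

**Lemma 1.** *The term $\sqrt s\,\zeta$ has the form $\mathfrak c$, and*
$$
g^i=x^i+\zeta+\mathfrak c+\tilde O(\varrho),\qquad s\,\zeta\zeta^\top=2\nu I+\mathfrak c+\tilde O(\varrho).
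$$

*Proof.* Since $F(\theta^*)=0$, the vector $\sqrt s\,\zeta$ has mean zero. Its covariance is $\gamma\Sigma_N/B$, $\gamma\Sigma_N/b$ or $0$, respectively. This gives the claims about $\zeta$.

Put $H_I=\nabla F_I(\theta^*)$. At all current and earlier particle positions, Taylor's formula gives
$$
\sqrt NF_I(\theta)=\sqrt NF_I(\theta^*)+H_Ix+\tilde O(N^{-1/2}).
$$
For SPOS, the expansion of $g^i$ follows with $\mathfrak c=(H_{I_k}-H_N)x^i$.

For SVRG-POS$^+$ it follows with $\mathfrak c=(H_J-H_N)x^i_{k^\circ}$, because $x_k^i-x_{k^\circ}^i=\tilde O(\sqrt s)$.

For SAGA-POS and SVRG-POS, the anchors are earlier positions, so $\sqrt N[F_j(\theta^i)-F_j(\tilde\theta_j^i)]=\tilde O(1)$. The error $g^i-F(\theta^i)/\sqrt N$ is the minibatch average of these terms minus their full average. It therefore has the form $\mathfrak c$. Finally, $F(\theta^i)/\sqrt N=x^i+\tilde O(\varrho)$. ∎

Introduce
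$$
K^{il}=e^{-\varepsilon|y^i-y^l|^2/2},\qquad P^i=\frac1M\sum_lK^{il},\qquad \varphi^i(y)=\frac1\varepsilon\Big(\frac{P^i}{\langle P\rangle}-1\Big),
$$
$$
q^i=|y^i|^2-\operatorname{tr}C,\qquad \omega=\langle|y|^2y\rangle,\qquad a^i=g^i-\langle g\rangle,\qquad A=I-\langle ay^\top\rangle .
$$
The function $\varphi^i$ is jointly smooth in $(y,\varepsilon)$, and it equals $-q^i/2$ at $\varepsilon=0$. Lemma 1 and (4) give
$$
a^i=y^i+\mathfrak c+\tilde O(\varrho),\qquad A=I-C+\mathfrak c+\tilde O(\varrho). \tag{5}
$$

**Lemma 2.** *Let $D^i=-\frac12T[y^i,y^i]-\frac12|y^i|^2(I-C)y^i$. Then*
$$
\Delta m=-sm-s\zeta+\varrho\sqrt s\,\mathfrak c+\tilde O(\varrho s), \tag{6}
$$
$$
\Delta y^i=\varepsilon\varphi^i\Delta m+s\varepsilon Ay^i+\varepsilon\sqrt{2s\lambda}\,(\xi^i-\langle\xi\rangle)+s\varepsilon^2(D^i+\mathrm{aff}^i)+R. \tag{7}
$$
*In particular, $y$ is slow.*

*Proof.* In the coordinate $x$, the update (1) reads $\Delta x^i=-sP^i\langle g\rangle+su^i+\ell^i$, where
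$$
u^i=\frac1M\sum_lK^{il}\big(-a^l+\varepsilon(y^i-y^l)\big),\qquad \ell^i=-s\lambda\varepsilon^2g^i+\varepsilon\sqrt{2s\lambda}\,\xi^i .
$$
We have $P^i=1+O(\varepsilon)$, and $u^i=\tilde O(\varepsilon)$ because $\langle a\rangle=0$. Averaging over $i$ and using Lemma 1 and (4) gives (6).

Eliminating $\langle g\rangle$ between the update and its average gives the exact identity
$$
\Delta y^i=\varepsilon\varphi^i\Delta m+su^i+\ell^i-(1+\varepsilon\varphi^i)\big(s\langle u\rangle+\langle\ell\rangle\big). \tag{8}
$$
It follows that $\Delta y=\tilde O(\varepsilon\sqrt s)$. By (4) and (5), the terms of (8) involving $\ell$ add up to $\varepsilon\sqrt{2s\lambda}(\xi^i-\langle\xi\rangle)+s\varepsilon^2\mathrm{aff}^i+R$.

Expanding the kernel gives
$$
u^i=\varepsilon Ay^i+\frac\varepsilon2\langle|y|^2a\rangle-\frac{\varepsilon^2}M\sum_l\Big[\frac18|y^i-y^l|^4a^l+\frac12|y^i-y^l|^2(y^i-y^l)\Big]+\tilde O(\varepsilon^3).
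$$
By (5), replacing $a$ by $y$ in the terms of (8) of order $s\varepsilon^2$ costs only $R$. Since $\langle y\rangle=0$,
$$
\frac1M\sum_l|y^i-y^l|^4y^l=4T[y^i,y^i]+2|y^i|^2\omega-4|y^i|^2Cy^i+\mathrm{aff}^i,
$$
$$
\frac1M\sum_l|y^i-y^l|^2(y^i-y^l)=|y^i|^2y^i+\mathrm{aff}^i .
$$
Therefore
$$
s(u^i-\langle u\rangle)=s\varepsilon Ay^i+s\varepsilon^2\big(D^i-\tfrac14|y^i|^2\omega+\mathrm{aff}^i\big)+R .
$$
The remaining term of (8) is $-s\varepsilon\varphi^i\langle u\rangle=\frac14s\varepsilon^2q^i\omega+R$. It cancels the term in $|y^i|^2\omega$, which proves (7). ∎

### C.2 Averaging over the centre

**Lemma 3.** *The entries of $s\varepsilon^2m$, of $s\varepsilon^2A\otimes m$, and of $\varepsilon^2(m_{k+1}\Delta m^\top-s\nu I)$ are negligible.*

*Proof.* Let $v$ be an entry of $m$ or of $mm^\top$, and let $\chi$ be slow. Summation by parts gives
$$
\sum_{k<p}\chi_k\varepsilon^2\Delta v_k=\tilde O(\varepsilon^2)-\sum_{k<p}\varepsilon^2v_{k+1}\Delta\chi_k .
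$$
Since $\Delta v=\tilde O(\sqrt s)$, (4) shows that the summands on the right have the form $R$. So $\varepsilon^2\Delta m$ and $\varepsilon^2\Delta(mm^\top)$ are negligible.

By (6), $\varepsilon^2\Delta m=-s\varepsilon^2m+R$, which proves the first claim. The second follows from the first, using (4), (5) and the fact that $C$ is slow.

For the third claim, the symmetric part of $m_{k+1}\Delta m^\top$ is
$$
\tfrac12\Delta(mm^\top)+\tfrac12\Delta m\,\Delta m^\top .
$$
By (6), $\Delta m=-s\zeta+\tilde O(\varrho\sqrt s)$. Lemma 1 then gives $\frac12\varepsilon^2\Delta m\Delta m^\top=s\varepsilon^2\nu I+R$.

For the antisymmetric part, write $u\wedge v=uv^\top-vu^\top$. By (4) and (6),
$$
\varepsilon^2m_{k+1}\wedge\Delta m=\varepsilon^2m_k\wedge\Delta m=-s\varepsilon^2m_k\wedge\zeta+R .
$$
Within a block, $m_k=m_{k^\circ}-(k-k^\circ)s\zeta+\tilde O(\varrho\sqrt s)$. Since $\zeta\wedge\zeta=0$, the right side equals $-s\varepsilon^2m_{k^\circ}\wedge\zeta+R$. This has the form $R$. ∎

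### C.3 Proof of Theorem 1

**Step 1: a change of variables.** Set $w^i=y^i-\varepsilon\varphi^i(y)m$. Then $\langle w\rangle=0$ and $w=y+\tilde O(\varepsilon)$. Its increments are
$$
\Delta w^i=\Delta y^i-\varepsilon\varphi^i\Delta m-\varepsilon(\Delta\varphi^i)\,m_{k+1},\qquad \Delta\varphi^i=\mathrm d\varphi^i[\Delta y]+\tilde O(\varepsilon^2s).
$$
Define $p^i(y)\in\mathbb R^d$ by $p^i\cdot v=\mathrm d\varphi^i[(\varphi^lv)_l]$. At $\varepsilon=0$, a centred perturbation $\delta$ satisfies $\mathrm d\varphi^i[\delta]=-y^i\cdot\delta^i+\langle y\cdot\delta\rangle$. Hence
$$
p^i=\tfrac12(q^iy^i-\omega)+O(\varepsilon).
$$

Now substitute (7) into $\Delta w^i$. The injected noise contributes the cross term $-\varepsilon^2\sqrt{2s\lambda}\,\mathrm d\varphi^i[\xi-\langle\xi\rangle]\,m_{k+1}$. This has the form $R$, because $m_{k+1}$ depends on $\xi_k$ only through a summand of size $\tilde O(\varepsilon\sqrt s)$. We obtain
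$$
\begin{aligned}
\Delta w^i={}&s\varepsilon Ay^i+\varepsilon\sqrt{2s\lambda}\,(\xi^i-\langle\xi\rangle)+s\varepsilon^2(D^i+\mathrm{aff}^i)\\
&-\varepsilon^2m_{k+1}\Delta m^\top p^i-s\varepsilon^2\,\mathrm d\varphi^i[Ay]\,m+R .
\end{aligned} \tag{9}
$$
In particular, $w$ is slow.

**Step 2: the centre and the covariance.** Solving (6) and applying (3) gives, with probability $1-o(1)$,
$$
m_k=(1-s)^km_0-s\sum_{r<k}(1-s)^{k-1-r}\zeta_r+\tilde O(\varrho). \tag{10}
$$
We have $|\sqrt s\,\zeta|\le\sqrt\gamma\log^LN$. Azuma's inequality therefore bounds the middle term by $O(\log^{L+1}N)$ throughout the horizon, which is below the stopping level.

Let $\hat C=\langle ww^\top\rangle=C+\tilde O(\varepsilon)$. By (5) and (9),
$$
\Delta\hat C=2s\varepsilon\,\hat C(I-\hat C)+\varepsilon\sqrt s\,\mathfrak c+\tilde O(\varrho\varepsilon s).
$$
On any window of $\lceil1/(s\varepsilon)\rceil$ iterations, the partial sums of the last two terms are $\tilde O(\sqrt\varrho)$ by (3). By Gronwall's inequality, $\hat C$ follows the equation $\dot C=2C(I-C)$ on that window, in the time variable $s\varepsilon k$, with error $\tilde O(\sqrt\varrho)$.

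This equation moves each eigenvalue monotonically towards $1$. On $[\alpha/2,2/\alpha]$ it contracts the distance to $1$ at rate at least $\alpha$. By induction over windows, the spectrum stays within $o(1)$ of $[\alpha,1/\alpha]$, and
$$
\|C_k-I\|=O(e^{-\alpha s\varepsilon k/2})+\tilde O(\sqrt\varrho). \tag{11}
$$
So stopping occurs with probability $o(1)$, and $C_{\lfloor nt\rfloor}\to I$ for $t>0$.

Grouped by blocks, the sum in (10) has independent centred terms that are uniformly $o(1)$. At $k=\lfloor nt\rfloor$ its covariance tends to $\tau_0\nu I$. The Lindeberg central limit theorem gives the limit of $m$.

**Step 3: the generator.** The space of shapes is a compact manifold, namely the Grassmannian of $d$-planes in the zero-sum hyperplane of $\mathbb R^M$. A smooth function on it lifts to a smooth function $f$ of nondegenerate configurations that is invariant under common invertible affine maps. Consequently, $\mathrm df(w)$ annihilates every perturbation of the form $(Qw^i+v)_i$.

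This invariance removes the largest drift in (9):
$$
\mathrm df(w)[s\varepsilon Ay]=s\varepsilon^2\,\mathrm df(w)[(\varphi^iAm)_i],
$$
and the right side is negligible by Lemma 3. The term $\mathrm{aff}$ contributes only $R$.

All coefficients that are smooth functions of $y$ and $w$ are slow. By Lemma 3, we may therefore discard the term in $\mathrm d\varphi^i[Ay]\,m$ and replace $m_{k+1}\Delta m^\top$ by $s\nu I$.

For the second-order Taylor term of $f$, use
$$
\Delta w=\varepsilon\sqrt{2s\lambda}(\xi-\langle\xi\rangle)+\tilde O(\varrho\varepsilon\sqrt s).
$$
That term equals $s\varepsilon^2\lambda\operatorname{tr}\nabla^2f(w)+R$, and the third-order remainder also has the form $R$. Thus, uniformly in $p\le nt_*$,
$$
f(y_p)-f(y_0)=\frac1n\sum_{k<p}\mathcal Lf(y_k)+\sqrt{\frac{2\lambda}n}\sum_{k<p}\mathrm df(w_k)[\xi_k]+o_{\mathbb P}(1), \tag{12}
$$
where
$$
\mathcal Lf=\mathrm df\big[(D^i-\tfrac\nu2q^iy^i)_i\big]+\lambda\operatorname{tr}\nabla^2f .
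$$

By (11), we may evaluate $\mathcal Lf$ at $z=C^{-1/2}y\in\mathcal M$ instead of at $y$. There,
$$
D^i-\tfrac\nu2q^iz^i=-\tfrac12T[z^i,z^i]-\tfrac\nu2(|z^i|^2-d)z^i=-\nabla_{z^i}(M\mathcal E),
$$
where $\mathcal E$ is extended off $\mathcal M$ using $T=\langle z^{\otimes3}\rangle$.

The normal space to $\mathcal M$ at $z$ is $\{(Sz^i+v)_i:S=S^\top,\ v\in\mathbb R^d\}$, and $f$ is locally constant along it. So $\nabla f$ is tangent to $\mathcal M$, and $\operatorname{tr}\nabla^2f=\Delta_{\mathcal M}f$. Hence $\mathcal L$ agrees with (2) on $\mathcal M$.

**Step 4: passage to the limit.** The drift in (12) is bounded. The martingale has increments of size $o(1)$ and conditional variance $O(1/n)$. Applying this to finitely many functions that embed the shape space shows that the shape processes are tight, with continuous limits.

The martingales are bounded in $L^2$, so every limit solves the martingale problem for (2) on functions of the shape. The operator (2) commutes with the action of $O(d)$, so it descends to the shape space. There, (B1) identifies the limit as the shape of $Z_t$. ∎

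### C.4 Proof of Theorem 2

**The density.** For $\kappa>0$, the second moment of the law proportional to $e^{-\kappa|z|^4+a|z|^2}$ increases strictly and continuously from $0$ to $\infty$ as $a$ increases. So $a_\kappa$ exists and is unique.

At $a=0$, the second moment is $\kappa^{-1/2}\Gamma((d+2)/4)/\Gamma(d/4)$. Hence $a_\kappa>0$ exactly when $\kappa>\kappa_d$. This is also the condition for a strict local minimum at the origin.

Let $W$ denote the mean of $(|z|^2-d)^2$ under a law or over a configuration. For suitable constants $c_0$ and $a'$,
$$
\frac{\rho_\kappa}{\rho_0}(z)=\exp\big(c_0-\kappa(|z|^2-d)^2+a'(|z|^2-d)\big). \tag{13}
$$
It follows that $\rho_\kappa$ minimizes $\kappa W+\mathrm{KL}(\cdot\|\rho_0)$ among laws with second moment $d$. Comparing with densities supported on thin shells gives $W(\rho_\kappa)\to0$ as $\kappa\to\infty$. Rotational symmetry then gives convergence to the uniform law on the sphere.

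**Reduction to a Gibbs measure.** The $\mathcal W_2$ distance from a whitened cloud to $\rho_\kappa$ is a continuous function of its shape. By Theorem 1 and (B1), it suffices to study the probability measure on $\mathcal M$ proportional to
$$
\Pi(dz)=\exp\Big(-M\kappa W(z)-\frac{M|T(z)|^2}{12\lambda}\Big)\,\mathrm{unif}(dz).
$$
Every cloud in $\mathcal M$ has second moment $d$, as does $\rho_\kappa$, so weak convergence implies $\mathcal W_2$ convergence. It is thus enough to show that $\Pi(\mathcal A)/\Pi(\mathcal M)\to0$, where
$$
\mathcal A=\Big\{z:\ \Big|\langle\psi(z)\rangle-\int\psi\,d\rho_\kappa\Big|>\delta\Big\}
$$
and $\psi$ is bounded and Lipschitz.

**Change of measure.** Let $X^1,\dots,X^M$ be independent standard Gaussian vectors, and let $Y$ be the centred, whitened sample. The law of $X$ is invariant under orthogonal maps of $\mathbb R^M$ that fix the constant vector. So $Y$ is uniform on $\mathcal M$ and independent of the sample mean and covariance.

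Let $\Omega_r$ be the event that the sample mean and covariance are within $r$ of $0$ and $I$. Its probability tends to one, under both $\rho_0^{\otimes M}$ and $\rho_\kappa^{\otimes M}$. On $\Omega_r$,
$$
\langle|X|^2\rangle-d=O(r),\qquad W(X)-W(Y)=O\big(r(1+W(Y))\big).
$$
Independence and (13) give, for every measurable $\mathcal B\subset\mathcal M$,
$$
\Pi(\mathcal B)=(1+o(1))\,e^{-Mc_0}\,\mathbb E_{\rho_\kappa^{\otimes M}}\Big[\mathbf 1_{\Omega_r}\mathbf 1_{\mathcal B}(Y)\exp\Big(-\frac{M|T(Y)|^2}{12\lambda}+O\big(Mr(1+\kappa W(Y))\big)\Big)\Big]. \tag{14}
$$

Under $\rho_\kappa^{\otimes M}$, the law of large numbers gives $T(Y)\to0$ and $W(Y)\to W(\rho_\kappa)$. Since $r$ is arbitrary, (14) gives $\Pi(\mathcal M)\ge e^{-M(c_0+o(1))}$.

The set $\{\kappa W>c_0+1\}$ has $\Pi$-mass at most $e^{-M(c_0+1)}$, so it can be ignored. On the rest of $\mathcal A$, the error in the exponent of (14) is $O(Mr)$. For small $r$, the events $\Omega_r$ and $\{Y\in\mathcal A\}$ together imply
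$$
\Big|\langle\psi(X)\rangle-\int\psi\,d\rho_\kappa\Big|>\delta/2 .
$$
By Hoeffding's inequality, this has probability at most $2e^{-c_1M}$, where $c_1>0$ does not depend on $r$. Taking $r$ small enough gives $\Pi(\mathcal A)/\Pi(\mathcal M)\to0$. ∎

### C.5 Proof of Theorem 3

**Part i).** By (B2) and (B3), almost every trajectory converges to a critical point $z$ with positive semidefinite Hessian. The energy decreases along the flow, so $\mathcal E(z)\le E_0$. We may assume that $M$ is large.

*First variation.* Put $T=T(z)$. There are Lagrange multipliers $S=S^\top$ and $v$ such that the polynomial
$$
\psi(x)=\frac\nu8|x|^4+\frac16T[x,x,x]-\frac12x\cdot Sx-v\cdot x
$$
satisfies $\nabla\psi(z^i)=0$ for all $i$.

Averaging these equations gives $v=\frac{\nu+1}2\langle|z|^2z\rangle=O(|T|)$. Multiplying them by $(z^i)^\top$ and averaging expresses $S$ through moments of order at most four. These moments are bounded in terms of $d$, $\nu$ and $E_0$, so $S=O(1)$. The equation $\nabla\psi(z^i)=0$ then gives $|z^i|=O(1)$ for every $i$.

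*Second variation.* For every tangent vector $\delta$,
$$
\sum_l\nabla^2\psi(z^l)[\delta^l,\delta^l]+\frac M6|\mathrm dT[\delta]|^2\ge0 .
$$
Fix $i$ and a unit vector $e$. The perturbation
$$
\delta^l=e\,\mathbf 1_{l=i}-\frac eM-\frac{e(z^i)^\top+z^ie^\top}{2M}\,z^l
$$
is tangent. It satisfies $\delta^l=e\mathbf 1_{l=i}+O(1/M)$ and $\mathrm dT[\delta]=O(1/M)$. Therefore
$$
\nabla^2\psi(z^i)\succeq-O(1/M)\,I\quad\text{for all }i. \tag{15}
$$

*The third moments are small.* Let $\Omega$ be antisymmetric. The constraints defining $\mathcal M$ give
$$
\langle\psi(e^{r\Omega}z)\rangle=\text{const}+\tfrac16\,T\cdot(e^{r\Omega})^{\otimes3}T .
$$
Differentiate twice at $r=0$ and use $\nabla\psi(z^i)=0$. This yields
$$
\big\langle\nabla^2\psi(z)[\Omega z,\Omega z]\big\rangle=-\tfrac16|\Omega_*T|^2,
$$
where $\Omega_*$ is the induced antisymmetric action on 3-tensors. By (15), $|\Omega_*T|=O(\|\Omega\|M^{-1/2})$.

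A cubic form annihilated by every $\Omega_*$ is rotation invariant. For $d\ge2$ it is then constant on the unit sphere, and since it is odd, it vanishes. Equivalence of norms in finite dimensions gives $|T|=O(M^{-1/2})$.

*The radii agree.* Put $r_i=\nu|z^i|^2/2$. The first-order condition and (15) become
$$
|(r_iI-S)z^i|=O(M^{-1/2}),\qquad r_iI+\nu z^i(z^i)^\top-S\succeq-O(M^{-1/2})\,I. \tag{16}
$$
Let $s_1$ be the largest eigenvalue of $S$, with unit eigenvector $e$. The first relation gives $(r_i-s_1)|z^i|\le O(M^{-1/2})$. Some particle has $|z^i|^2\ge d$, so $s_1\ge\nu d/4$ for large $M$.

If $r_i\ge s_1$, then $|z^i|^2\ge d/2$, and hence $r_i-s_1=O(M^{-1/2})$.

If instead $u=s_1-r_i>0$, test (16) against $e$. This gives
$$
u\,|z^i\cdot e|=O(M^{-1/2}),\qquad u\le\nu(z^i\cdot e)^2+O(M^{-1/2}).
$$
Therefore $u^3\le O(M^{-1})+O(M^{-1/2})u^2$, so $u=O(M^{-1/3})$.

All the $|z^i|^2$ are thus within $O(M^{-1/3})$ of a common value. Their average is $d$, which proves part i).

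**Part ii).** There are $r,c_2>0$ with the following property. If $\mathcal W_2(\mu,\rho_0)\le r$ and $Q$ is a vector-valued polynomial of degree at most two, then $\int|Q|^2d\mu$ is at least $c_2$ times the squared norm of the coefficients of $Q$. Otherwise, compactness and Fatou's lemma would produce a nonzero $Q$ with $\int|Q|^2d\rho_0=0$.

When $\nu=0$, the velocity $\dot Z^i$ is $-\frac12T[Z^i,Z^i]$ plus an affine function of $Z^i$. While the cloud is within distance $r$ of $\rho_0$, we therefore have $\langle|\dot Z|^2\rangle\ge c_3\mathcal E$ for some $c_3>0$ independent of $M$.

Since $\dot{\mathcal E}=-\langle|\dot Z|^2\rangle$, it follows that up to the exit time from this neighbourhood,
$$
\int\langle|\dot Z|^2\rangle^{1/2}\,dt\le2\sqrt{\mathcal E(Z_0)/c_3}.
$$
The left side bounds the $\mathcal W_2$ distance travelled by the cloud.

For a Gaussian sample, both $\mathcal E(Z_0)$ and the initial distance to $\rho_0$ tend to zero in probability. With probability tending to one, the cloud therefore never exits, and its distance to $\rho_0$ tends to zero uniformly in time. ∎
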